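# Affine Algebraic Decision Diagrams at Finite Precision: How Much Smaller than ADDs Can They Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Affine algebraic decision diagrams (AADDs) can be exponentially smaller than ADDs when both must be exact. We determine how much of this advantage remains when the ADD may err by ε on each input. For functions from n boolean variables to [0,1] and additive error, the largest possible size ratio is Θ(n²/ε²). For values in [1, e^L] and relative error, it is Θ(n²L²/(ε² log L)), provided that ln²(3n/ε) ≤ L ≤ 2^{√n}. Both results hold for large n and all ε between 2^{−n/4000} and a small constant. The upper bounds keep the variable ordering of the AADD. The lower bounds come from explicit functions and hold under every ordering of the ADD. For additive error, we also show that edge offsets and edge multipliers each account for a factor of Θ(n/ε).

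## 1 Introduction

Algebraic decision diagrams (ADDs) [2] represent functions 𝔹ⁿ → ℝ by sharing identical subfunctions. The AADDs of Sanner and McAllester [1] also share subfunctions that differ by a positive affine map. Two results in [1] compare the representations:

1. An AADD never costs more than a constant times the corresponding ADD.
2. An AADD can have linear size when the ADD has exponential size.

The second result is proved by counting the distinct values of functions such as Σ 2^i x_i, so it depends on exponential precision. If that sum is scaled to [0,1], an ADD with O(1/ε) nodes approximates it within ε by testing only the leading bits.

Inference usually needs only limited accuracy, so one would like a separation that survives a small error. We construct such a separation and show that it is optimal. For example, at a sufficiently small constant error, there is an AADD with O(n log n) nodes such that every approximating ADD, under every ordering, is Ω(n²) times larger. No function with values in [0,1] gives a larger ratio.

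## 2 Approximating Decision Diagrams

An AADD is an ordered decision diagram with one terminal, of value 0. Each edge carries a pair ⟨c,b⟩ with c, b ≥ 0 and c + b ≤ 1. An edge into node v denotes c + bF_v, where F_v is the function of v. Edges into the terminal have b = 0. Every nonterminal F_v has minimum 0 and maximum 1, and a further affine map at the root restores the range of the represented function f.

The *Reduce* algorithm of [1] brings any ordered diagram with affine edges and nonnegative multipliers into this form without adding nodes. *Size* means the number of nodes.

It is convenient to read an AADD as acting on intervals. Let the triple (v, ℓ, h) denote the function (1 − F_v)ℓ + F_v h. Evaluation starts at the root with [ℓ,h] = [min f, max f]. Writing d = c + b, an edge ⟨c,b⟩ replaces [ℓ,h] by its subinterval

$$[(1-c)\ell+ch,\ (1-d)\ell+dh]. \tag{1}$$

**Lemma 2.1.** *If ℓ and h each change by at most δ, so does every value of (v, ℓ, h). If they are positive and each changes by a factor within e^{±δ}, so does every value.*

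*Proof.* Every value is a convex combination of ℓ and h. ∎

We say that f̃ has *additive error* ε if |f̃ − f| ≤ ε everywhere. It has *relative error* ε if e^{−ε}f ≤ f̃ ≤ e^{ε}f everywhere.

Two representations lie between ADDs and AADDs. An *additive diagram* returns the sum of the real weights along a path. A *multiplicative diagram* returns the product of the nonnegative weights along a path. Both also have a weight at the root.

## 3 Related Work

Additive diagrams are the EVBDDs of [3]. Fargier et al. [4, 5] call the two intermediate representations SLDD₊ and SLDD×, and separate them exponentially from both ADDs and AADDs. Quist et al. [6] prove exponential separations for larger groups of edge labels. These results all concern exact representation.

Approximation algorithms exist for ADDs [7] and AADDs [8]. De Colnet and Mengel [9] prove lower bounds for approximating boolean functions on most inputs. We know of no earlier determination of the gap between ADDs and AADDs under pointwise error.

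The closest work is that of Wang [10], which builds on Ajtai et al. [11]. Wang shows that layered read-once programs need width Ω(n) to approximate one counter and Ω(n²) to approximate two, within a small constant times n. Our Lemma 5.7 is a weighted version of his rectangle potential argument. We note three differences:

1. We place two counters inside a single AADD and obtain the dependence on ε and L.
2. Our counters advance at different rates, and we count nodes in diagrams that may skip variables.
3. Our bound holds under every ordering, although the affine updates do not commute.

Selector variables and storage access functions are standard tools for controlling orderings [12, 13]. Here they must cost only a constant factor, which Lemma 5.5 makes possible. Rounding states to a grid is also standard, for instance in knapsack counting [14]. Section 4.2 refines it to save a logarithmic factor.

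## 4 Algorithms

All conversions in this section keep the variable ordering and assume 0 < ε ≤ 1.

### 4.1 Additive error

**Lemma 4.1.** *Let f take values in [0,1]. An AADD for f can be converted to an additive diagram, or to a multiplicative diagram, with additive error ε, values in [0,1], and size larger by a factor O(n/ε). The same holds for converting either kind of diagram to an ADD.*

*Proof.* Each conversion pairs an old node with one number in [0,1]. This number is rounded down to a multiple of ε/(n+1) at the root and after each edge.

- **AADD to additive.** Store h − ℓ, and put the increase of ℓ given by (1) on the edge.
- **AADD to multiplicative.** Store ℓ/h, and put the factor by which h changes on the edge. If h becomes 0, go to the terminal. An edge into the terminal makes ℓ = h, so no rounding is needed there.
- **Additive to ADD.** Shift the weights so that every node has minimum 0. They are then nonnegative. Store the partial sum.
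- **Multiplicative to ADD.** Replace identically zero nodes by edges of weight zero, and rescale so that every node has maximum 1. Store the partial product.

Each rounding lowers the represented value by at most ε/(n+1) and leaves it nonnegative. ∎

### 4.2 Relative error

Let f take values in [1, e^L], where L ≥ 1. Rounding ln ℓ and ln h after every edge would multiply the size by O(n²L²/ε²). We can do better, because ℓ and h interact on a given edge only for a short range of ln(h/ℓ). Put

$$\eta=\frac{\varepsilon}{3n},\qquad \Lambda=\ln\frac1\eta,\qquad w=\lfloor\log_2(2+L/\Lambda)\rfloor .$$

Call the numbers e^{jη} *fine* and the numbers e^{jwη} *coarse*, for integers j ≥ 0. A triple (v, ℓ, h) is *at rest* if ℓ is coarse, h is fine, and ℓ ≤ h ≤ e^L. Rounding both endpoints down brings a triple to rest.

**Algorithm *Round*.** Bring the root triple to rest. From a triple at rest, follow an edge ⟨c,b⟩, with d = c + b, according to three cases:

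1. If ch ≤ ηℓ, keep ℓ and round the upper endpoint in (1) down to a fine value. The result is at rest.
2. If ηℓ < ch ≤ ℓ/η, start an *excursion* with the interval (1).
3. If ch > ℓ/η, start an excursion with the interval [ch, dh].

An excursion follows the next w − 1 edges exactly, as a decision tree, and then comes to rest. Excursions that start on the same edge with the same interval share their tree. Whenever the AADD terminal is reached, output the lower endpoint.

## 5 Theoretical results

We give an upper bound, a lower bound, and their consequence for additive error. All implied constants are absolute.

**Theorem 5.1.** *Let L ≥ 1 and 0 < ε ≤ 1. If f : 𝔹ⁿ → [1, e^L] has an AADD of size s, then under the same ordering it has an ADD with relative error ε and size*

$$O\!\left(s\cdot\frac{n^2L^2}{\varepsilon^2\,\log\bigl(2+L/\ln(3n/\varepsilon)\bigr)}\right).$$

*Proof.* If w > n, the complete decision tree has fewer than 2^w ≤ L + 2 nodes, which meets the bound. Otherwise apply *Round*.

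Measure errors on the logarithmic scale, using Lemma 2.1. The initial rounding costs at most wη ≤ nη. Each use of case 1 or case 3 costs at most η. Coming to rest costs at most wη and happens only after an excursion of w edges. The total is at most 3nη = ε.

There are O(sL²/(wη²)) triples at rest. To count excursions, fix an AADD edge and one of the O(L/η) values of h. Case 3 gives one starting interval. Case 2 confines ℓ to [ηch, ch/η) ∩ [1, e^L], and so gives O(min(L,Λ)/(wη)) starting intervals. Each excursion has O(2^w) nodes, and 2^w min(L,Λ) ≤ 3L. Excursions therefore also contribute O(sL²/(wη²)) nodes. ∎

**Theorem 5.2.** *Let n be sufficiently large, 8 ≤ L ≤ 2^{√n}, and 2^{−n/4000} ≤ ε ≤ 10^{−4}. There is an explicit f : 𝔹ⁿ → [1, e^L] with an AADD of size s = O(nL log(nL/ε)) such that every ADD with relative error ε, under any ordering, has size*

$$\Omega\!\left(s\cdot\frac{n^2L^2}{\varepsilon^2\log L}\right).$$

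The two bounds match when L is constant and when L ≥ ln²(3n/ε). In between, they differ by a factor O(log log(n/ε)). Theorem 5.2 is proved in Sections 5.1–5.4.

**Theorem 5.3.** *Let n be sufficiently large and 2^{−n/4000} ≤ ε ≤ 10^{−9}. Consider functions 𝔹ⁿ → [0,1] and additive error ε.*

*(a) Every AADD of size s has an approximating ADD of size O(sn²/ε²). For some AADD of size s = O(n log(n/ε)), every approximating ADD under any ordering has size Ω(sn²/ε²).*

*(b) For each of the four conversions in Lemma 4.1, a factor Ω(n/ε) is necessary in the worst case, even if the ordering may change.*

*Proof.* For the upper bound in (a), apply Lemma 4.1 twice with error ε/2.

For the lower bound, take the function of Theorem 5.2 with L = 8 and relative error 4e⁸ε. Divide it by e⁸ to obtain f. Since f ≥ e^{−8}, additive error 2ε implies relative error 4e⁸ε. Hence even an ADD within 2ε of f has size Ω(sn²/ε²).

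For (b), consider an additive or multiplicative diagram of size s′ within ε of f. Its values lie in [−ε, 1+ε]. After rescaling, and shifting in the additive case, Lemma 4.1 turns it into an ADD of size O(s′n/ε) within 2ε of f. Thus s′ = Ω(sn/ε).

Conversely, Lemma 4.1 gives a diagram of either kind with size O(sn/ε), values in [0,1], and error ε. An ADD within ε of that diagram is within 2ε of f, so it is Ω(n/ε) times larger than the diagram. ∎

### 5.1 The hard function

Let N = ⌊n/4⌋. Let U = 2^r be the largest power of two that is at most L/4. Let K be the least power of two that is at least 4 log₂(nL/ε). For large n we have 16 ≤ K ≤ N/100 and 1 ≤ r ≤ min(K, √n). Put

$$\gamma=80\varepsilon\le 0.008,\qquad \Delta=8\gamma,\qquad J_k=\left\lfloor \frac{N}{40rk^3}\right\rfloor .$$

For a ∈ {0, …, 2K−1}, define σ(a) = γ/(2J_k) if a is an odd multiple of a power of two k with J_k ≥ 1. Otherwise let σ(a) = 0.

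We define f by a machine that reads N blocks of four variables and ignores any remaining variables. Each block holds a three-bit instruction and a data bit x.

The machine keeps an interval [ℓ,h], initially [0, e^{L−1}]. It also keeps registers a ∈ ℤ_{2K} and u ∈ {0,1}^r, both initially zero. We read u as an integer in {0, …, U−1} when convenient. The operations Lower(τ) and Raise(τ) both multiply the length of the interval by e^{−τ}. Lower keeps ℓ fixed, and Raise keeps h fixed.

| Instruction | Effect |
|---|---|
| INC | a := a + x |
| ROT | flip the last bit of u if x = 1, then rotate u by one place |
| SETH | Lower(x·2^a Δ), then a := a + 1 |
| SETL | Raise(x·2^{a−K} Δ e^{−u}), then a := a + 1 |
| STEPH | Lower(x·σ(a)/r) |
| STEPL | Raise(x·σ(a) e^{−u}) |
| ADDR | if x = 1, discard the registers and start *probing* with j = 1 |
| DATA | none |

While the machine is probing, the table is replaced by these rules:

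- ADDR sets j := min(j + x, K).
- DATA decrements j if j > 1. If j = 1, it halts with output 1 + h when x = 1 and 1 + ℓ when x = 0.
- All other instructions have no effect.

If the input ends before the machine halts, the output is 1 + h when the machine is not probing and (a,u) = (0,0). Otherwise it is 1 + ℓ.

Note that INC with x = 0 does nothing. Also, a group of r ROT instructions adds any chosen string to u modulo 2, and leaves u unchanged if its data bits are zero.

The values of f lie in [1, e^L]. To build a diagram, use a tree on four variables for each block and each of the 2KU + K control states. Lower(τ) is the edge ⟨0, e^{−τ}⟩, and Raise(τ) is the edge ⟨1 − e^{−τ}, e^{−τ}⟩. The two outputs correspond to the constants 0 and 1, and the root map is ⟨1, e^{L−1}⟩. Hence s = O(nKU).

It therefore suffices to show that every ADD G with relative error ε satisfies

$$|G|=\Omega\!\left(\frac{KU^3n^3}{\varepsilon^2r}\right). \tag{2}$$

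### 5.2 Variable orderings

Let π be the order in which G tests the data bits. The machine reads them in *natural* order.

To run a *program* on chosen blocks, we fix their instruction bits and fix every other block to INC with x = 0. We also fix the ignored variables. This restriction does not enlarge G.

A *k-inversion* is a pair (A,B) of sets of k data bits such that all of A precedes all of B in natural order, while all of B precedes all of A in π.

Suppose that a K-inversion exists. Give A the instruction ADDR and B the instruction DATA. Setting exactly j ≥ 1 bits of A to 1 makes the output 1 or 1 + e^{L−1}, according to the jth bit of B. So the 2^K assignments to B lead to different nodes of G. Since 2^K ≥ (nL/ε)⁴, this proves (2). From now on, assume that there is no K-inversion.

Write W ≺ W′ if all of W precedes all of W′ in both orders. Within a set S of data bits, each bit has a rank in each order. The bit *crosses* t if exactly one of its two ranks is at most t.

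**Lemma 5.4.** *If S has no k-inversion, then fewer than 2k of its bits cross any given t.*

*Proof.* The two kinds of crossing bit are equally numerous, and together they form an inversion. ∎

If we cut S at several thresholds and delete all crossing bits, the survivors fall into sets ordered by ≺. We call these sets *windows*.

**Lemma 5.5.** *Let S be a nonempty set of M data bits with no K-inversion. For some power of two k with 16 ≤ k ≤ K, there are at least M/k³ nonempty subsets W₁ ≺ W₂ ≺ ⋯ of S such that, if k > 16, each contains a (k/2)-inversion.*

*Proof.* Start with k = K, and maintain a subset of S with no k-inversion. Cut it at all multiples of k². By Lemma 5.4, this deletes at most 2M/k bits. The windows have size at most k².

Stop if k = 16, or if at least M/k³ windows contain a (k/2)-inversion. Otherwise delete the windows that contain one, losing fewer than M/k bits. An inversion cannot meet two windows, so no (k/2)-inversion remains. Halve k and repeat.

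If the process reaches k = 16, it deletes at most 3M(1/16 + 1/32 + ⋯) = 3M/8 bits in total. At least (5M/8)/256 ≥ M/16³ nonempty windows then remain. ∎

The lemma expresses a trade-off. A large k leaves us fewer windows, by a factor polynomial in k. However, it lets us force G to remember k/2 extra bits inside each window.

Cut the set of all data bits at ⌊N/3⌋ and ⌊2N/3⌋. This gives S₀ ≺ S ≺ S₁, each of size at least N/3 − 1 − 4K ≥ N/4. Apply Lemma 5.5 to S and fix the resulting k. Put J = J_k. Put D = k/2 if k > 16, and D = 0 otherwise.

### 5.3 What the ADD must remember

We run a program in three parts. Instructions are listed in natural order.

- **Opening, in S₀:** K SETH, r ROT, K SETL, 2K INC, r ROT.
- **Main part, in the windows of S:** if J ≥ 2, it has 2J rounds. A round consists of r ROT, one STEPL, r ROT, and then r repetitions of a *probe* followed by a STEPH. If J ≤ 1, the main part is a single probe.
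- **Closing, in S₁:** 2K INC, r ROT.

In the main part, each instruction outside a probe uses one bit from a window of its own. A probe also has its own window. It uses a D-inversion (A,B) there, with ADDR on A and DATA on B, and is empty if D = 0.

There are enough windows, since 2J(4r+1) ≤ 10rJ ≤ N/(4k³). The opening and closing fit because 6K ≤ N/4.

Each probe defines a *checkpoint*: the position in π after its B and before its A, or simply the position of its window if D = 0. An assignment to the bits before a checkpoint *reaches* the first node on its path in G that is terminal or tests a later bit.

A *label* is a tuple (τ₁, g, τ₂, a\*, u\*, β), where

- τ₁ ∈ [0,U) and τ₂ ∈ [1/4, 1/2) are multiples of Δ;
- g and u\* lie in {0, …, U−1};
- a\* ∈ {0, …, 2K−1} is an odd multiple of k;
- β ∈ {0,1}^D.

The number of labels is

$$\Omega\!\left(\frac{KU^3\,2^D}{k\,\varepsilon^2}\right). \tag{3}$$

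For each label, fix all data bits of the opening and main part, other than the STEPH and STEPL bits, as follows.

- The opening performs Lower(τ₁), sets u = g, performs Raise(τ₂e^{−g}), and sets the registers to (a\*, u\*). Binary expansion makes this possible, since U/Δ ≤ 2^K.
- In each round, the two ROT groups change u to g and then back to u\*.
- Every A is zero and every B equals β.

A *history* with this label is an assignment to the bits before a checkpoint that agrees with these choices. Its *counts* (p,q) are its numbers of STEPH and STEPL bits equal to 1.

**Lemma 5.6.** *Two histories that reach the same node at the same checkpoint have the same label. Their counts satisfy |p − p′| ≤ rJ/4 and |q − q′| ≤ J/4.*

*Proof.* We first describe the interval of a history. Put ρ = τ₂e^{−g}. The opening produces an interval [ℓ₀,h₀] of length b₀, where

$$h_0=e^{L-1-\tau_1},\qquad \ell_0=h_0(1-e^{-\rho})=b_0(e^\rho-1).$$

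It follows that

$$e^{-g}b_0/4\le \ell_0\le e^{-g}b_0,\qquad 2.5\,\ell_0\le h_0\le 2b_0,\qquad \ell_0\ge e^{L-2U}/8\ge1 .$$

Put P = pγ/(2rJ) and Q = qγ/(2J), taking both to be zero if J ≤ 1. Both are at most γ. The Lower steps have total parameter P, and the Raise steps have total parameter Qe^{−g}. So the length stays between e^{−2γ}b₀ and b₀.

An operation with parameter τ moves its endpoint by τ times a number between the old and new lengths. Hence

$$h=h_0-\theta_1 P b_0,\qquad \ell=\ell_0+\theta_2 Qe^{-g}b_0,\qquad \theta_1,\theta_2\in[1-2\gamma,1]. \tag{4}$$

In particular, 0 ≤ ln(h₀/h) ≤ 2γ and 0 ≤ ln(ℓ/ℓ₀) ≤ 4γ. Therefore h ≥ 2ℓ ≥ 2.

Now let two histories reach the same node, and mark the second with primes. Under any common completion, their outputs 1 + y and 1 + y′ are within a factor e^{2ε}. For y, y′ ≥ 1, this gives |ln y − ln y′| ≤ 4ε.

*Registers.* Set all remaining bits of the main part to zero. This preserves the intervals and the registers. The closing can then add any element of ℤ_{2K} × ℤ₂^r to the registers.

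Choosing an element that leaves both register pairs nonzero gives |ln ℓ − ln ℓ′| ≤ 4ε. Next choose the element that makes the first pair zero. If the pairs differed, we would get |ln h − ln ℓ′| ≤ 4ε, which contradicts h ≥ 2ℓ. So the pairs agree, and |ln h − ln h′| ≤ 4ε.

*Probe data.* Suppose that β and β′ differ in position j. Set exactly j bits of the current A to 1. One history then outputs one plus its upper endpoint, and the other outputs one plus its lower endpoint. This gives the same contradiction.

*Initial interval.* We have |τ₁ − τ₁′| = |ln h₀ − ln h₀′| ≤ 2γ + 4ε < Δ, so τ₁ = τ₁′. Likewise |ln ℓ₀ − ln ℓ₀′| ≤ 4γ + 4ε ≤ 5γ.

The derivative of ln(1 − e^{−ρ}) with respect to ln ρ is ρ/(e^ρ − 1), which is at least 1/2 here. Hence |ln ρ − ln ρ′| ≤ 10γ. If g ≠ g′, this difference is at least 1 − ln 2. If g = g′ and τ₂ ≠ τ₂′, it is at least 2Δ = 16γ. Both cases are impossible, so the labels agree.

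*Counts.* We now have |h − h′| ≤ 8εb₀ and |ℓ − ℓ′| ≤ 8εe^{−g}b₀. By (4), both |P − P′| and |Q − Q′| are at most 8ε + 2γ² ≤ γ/8. This gives the stated bounds. ∎

### 5.4 Counting nodes

Call a node *live* at checkpoint t if it tests a bit between checkpoints t and t + 1. A node is live at no more than one checkpoint.

**Lemma 5.7.** *Let J ≥ 2 and fix a label. At least r²J³/4 nodes are reached, at a checkpoint where they are live, by histories with this label.*

*Proof.* Consider only histories with this label. For a node v reached at checkpoint t, let its *box* [p⁻,p⁺] × [q⁻,q⁺] be the smallest rectangle containing the counts of all histories that reach it there.

Suppose we fix the step bits between t and a later checkpoint, and they contribute counts y. Then all histories at v move to a single node. The box of that node contains the box of v translated by y.

Let t_i be the first checkpoint of round i, and put

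$$Z=\{0,\dots,r(J-1)\}\times\{0,\dots,J\}.$$

Then |Z| ≥ rJ²/2, and every point of Z occurs as the counts of a history at every checkpoint t ≥ t_J. For z = (p,q) ∈ Z and such t, define

$$\varphi_t(z)=\max\ \bigl[(p^+-p)+r(q^+-q)\bigr],$$

where the maximum is over the boxes at t that contain z. Lemma 5.6 gives 0 ≤ φ_t(z) ≤ rJ/2. Taking y = (0,0) shows that φ_t(z) is nondecreasing in t.

Let t lie in round i, where J ≤ i < 2J, and let v attain the maximum. The potential increases in each of three cases.

1. If p > p⁻, the box translated by (1,0) still contains z. So φ_{t+1}(z) ≥ φ_t(z) + 1.
2. If v is not live at t, both y = (0,0) and y = (1,0) lead to v at checkpoint t + 1. Its box there contains both z and (p⁺+1, q⁺). Again φ_{t+1}(z) ≥ φ_t(z) + 1.
3. If q > q⁻, set the next STEPL bit to 1 and the other step bits before t_{i+1} to 0. The box translated by (0,1) contains z. So φ_{t_{i+1}}(z) ≥ φ_t(z) + r.

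If none of these cases applies, call t *bad* for z. Then v is live at t, and z is the lower corner of its box.

A round has r checkpoints. From t_i to t_{i+1}, the potential therefore increases by at least r minus the number of bad checkpoints in round i. Over rounds J, …, 2J−1, it increases by at most rJ/2 in total. So each z has at least rJ/2 bad checkpoints.

This gives at least r²J³/4 bad pairs (z,t). The live node associated with a pair determines t, and its box then determines z. These nodes are therefore distinct. ∎

*Proof of Theorem 5.2.* Suppose that J ≥ 2, so that J ≥ N/(80rk³). By Lemma 5.6, the nodes counted in Lemma 5.7 are different for different labels. Multiplying by (3) gives

$$|G|=\Omega\!\left(\frac{KU^3n^3}{\varepsilon^2 r}\cdot\frac{2^D}{k^{10}}\right).$$

Either k = 16 or D = k/2, so the last factor is bounded below by a positive constant. This proves (2).

Suppose instead that J ≤ 1. Then k³ > N/(80r) = Ω(√n). For large n, it follows that D = k/2 and 2^D/k ≥ n³. By Lemma 5.6, different labels reach different nodes at the single checkpoint. So (3) already implies (2). ∎

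## 6 Concluding Remarks

In the parameter ranges of Theorems 5.2 and 5.3, we have shown that the largest advantage of an AADD over an approximating ADD is Θ(n²/ε²) for additive error. For relative error it is Θ(n²L²/(ε² log L)) once L ≥ ln²(3n/ε). For smaller nonconstant L, a gap of O(log log(n/ε)) remains.

The upper bound applies to the Bayes net setting of [1]. Suppose that a network has n binary variables and that all its conditional probabilities are at least a fixed p₀ > 0. The largest and smallest values of any factor produced by variable elimination then differ by a factor of at most p₀^{−n}. If 1/ε is polynomial in n, each such factor has an ADD with relative error ε that is only O(n⁴/(ε² log n)) times larger than its AADD.

These results concern size. Our conversions start from the AADD, so they do not show that an algorithm using only ADDs would find the small approximations. Our hard functions are also built for the purpose, and we have not optimized the constants.
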